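# Stochastic blockmodel approximation of a graphon: A short proof of consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic blockmodel approximation (SBA) algorithm of Airoldi, Costa and Chan estimates a graphon by grouping vertices with similar slices and averaging the observed edges between groups. In this paper, we give a short proof of their consistency theorem, for the same algorithm and under the same assumptions. The proof bounds the mean squared error by a within-block average of a single pairwise statistic. For distinct vertices, this statistic has the same mean as the distance estimate that the algorithm thresholds. The only tools are the Pythagorean theorem and Hoeffding's inequality, and the argument also gives an explicit error bound for every graph size.

## 1 Introduction

A common way to summarize a large network is to divide its vertices into groups and record the density of edges between them. The theory of exchangeable arrays (Hoover, 1979; Aldous, 1981) and graph limits (Lovász and Szegedy, 2006) supplies a non-parametric target for such summaries. This target is a measurable function $w:[0,1]^2\to[0,1]$, called a *graphon*.

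In the model studied here, $n$ vertices carry hidden labels $u_1,\dots,u_n$, independent and uniform on $[0,1]$. We observe $2T$ directed graphs on these vertices. Given the labels, the entries of their adjacency matrices are independent, with

$$
\Pr\big(G_t[i,j]=1\mid u_1,\dots,u_n\big)=w(u_i,u_j),\qquad t=1,\dots,2T. \tag{1}
$$

Can the values $w(u_i,u_j)$ be recovered as $n$ grows? Airoldi, Costa and Chan (2013, Theorem 3) answered this question with the SBA algorithm, and theirs is the only proof of its consistency that we know. Other estimators have their own analyses, including singular value thresholding (Chatterjee, 2015), least squares (Gao, Lu and Zhou, 2015) and neighborhood smoothing (Zhang, Levina and Zhu, 2017).

The original proof controls the error entry by entry. It uses a covariance computation, an inequality that converts $L^2$ closeness of slices into uniform closeness, four lemmas on block averages, and a separate treatment of small blocks. It also leaves a dependence issue unaddressed: its Lemma 2 applies Hoeffding's inequality to the edges between two blocks that were selected using those same edges.

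The present proof needs none of these steps. Its idea is that the bias and the noise of a block average can be collected into one statistic $D_{ij}$, whose mean is exactly the distance that SBA estimates. Probability is then applied only to fixed pairs of vertices, and everything involving blocks is deterministic.

The ingredients have precedents. We keep the unbiasedness calculation and the idea of counting separated pivots from Airoldi et al. (2013). The bound of a two-way clustering cost by a row cost plus a column cost appears in Puolamäki, Hanhijärvi and Garriga (2008, Section 3.2). Expressing such costs through pairs of rows is standard for $k$-means (see Zha et al., 2001). Splitting averaged noise into diagonal and cross terms follows the analysis of neighborhood smoothing (Zhang et al., 2017; see also Aalipur and Qin, 2026). Our contribution is to combine these in one statistic. Everything we use is proved below, except Hoeffding's inequality.

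## 2 The SBA algorithm: Procedure

This section recalls the setting and the algorithm of Airoldi et al. (2013).

### 2.1 Assumptions on the graphon

The graphon is *piecewise Lipschitz*. That is, $[0,1]$ is partitioned into intervals $I_1,\dots,I_Q$, and for some $L>0$,

$$
|w(x,y)-w(x',y')|\le L\big(|x-x'|+|y-y'|\big)
$$

whenever $(x,y)$ and $(x',y')$ lie in the same rectangle $I_a\times I_b$. Symmetry is not required. The proofs also apply unchanged to undirected graphs, where $w$ and the $G_t$ are symmetric and the entries with $i\le j$ are conditionally independent.

### 2.2 Distance between graphon slices

The squared distance between the slices of vertices $i$ and $j$ is

$$
d_{ij}=\int_0^1 f_{ij}(x)\,dx,\qquad
f_{ij}(x)=\frac{[w(u_i,x)-w(u_j,x)]^2+[w(x,u_i)-w(x,u_j)]^2}{2}. \tag{2}
$$

Let $X$ be the average of $G_1,\dots,G_T$, and let $Y$ be the average of $G_{T+1},\dots,G_{2T}$. For $i\ne j$, the estimator of Airoldi et al., written in factored form, is

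$$
\widehat d_{ij}=\frac1S\sum_{k\in\mathcal S_{ij}}\widehat d_{ij}^{\,k},\qquad
\widehat d_{ij}^{\,k}=\frac{(X_{ik}-X_{jk})(Y_{ik}-Y_{jk})+(X_{ki}-X_{kj})(Y_{ki}-Y_{kj})}{2}. \tag{3}
$$

The neighborhoods $\mathcal S_{ij}\subseteq\{1,\dots,n\}\setminus\{i,j\}$ have size $S$, where $1\le S\le n-2$. They may be fixed, or drawn independently of the labels and the graphs.

### 2.3 Forming the blocks

> **Algorithm 1** (Airoldi et al., 2013). Fix a precision $\Delta>0$. While some vertex is unassigned:
>
> 1. Pick an unassigned vertex $p$ at random, and call it a *pivot*.
> 2. Form a new block from $p$ and all other unassigned vertices $i$ with $\widehat d_{pi}\le\Delta^2$.

Let $K$ be the number of blocks, and let $B(i)$ be the block containing $i$. With $A=(X+Y)/2$, the graphon estimate is

$$
\widehat w(u_i,u_j)=\frac{1}{|B(i)|\,|B(j)|}\sum_{k\in B(i)}\ \sum_{l\in B(j)}A_{kl}. \tag{4}
$$

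## 3 The SBA algorithm: Theory of estimation

We first identify an event of high probability, then describe the blocks on that event, and finally bound the error. The three supporting statements are proved in full in Appendices A–C.

### 3.1 Concentration analysis of $\widehat d_{ij}$ and $D_{ij}$

Write $P_{ij}=w(u_i,u_j)$, and let $N=A-P$ be the noise matrix, whose entries lie in $[-1,1]$. For all $i$ and $j$, define

$$
D_{ij}=\frac1n\sum_{k=1}^n D_{ij}^k,\qquad D_{ij}^k=f_{ij}(u_k)+N_{ik}N_{jk}. \tag{5}
$$

This statistic is used only in the analysis. For distinct $i,j,k$, both $\widehat d_{ij}^{\,k}$ and $D_{ij}^k$ have mean $d_{ij}$ given $u_i,u_j$, so one argument controls both averages.

**Theorem 1.** *Let $\mathcal E$ be the event that, for all $i\ne j$,*

$$
|\widehat d_{ij}-d_{ij}|\le\frac{\Delta^2}{2}
\qquad\text{and}\qquad
D_{ij}\le d_{ij}+\Delta^2+\frac4n. \tag{6}
$$

*Then $\Pr[\mathcal E^c]\le 3n^2e^{-S\Delta^4/8}$.*

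### 3.2 Number and diameter of the blocks

On $\mathcal E$, different pivots have well separated slices, while every vertex has a slice close to that of its pivot. The first fact limits the number of blocks, and the second limits their diameter.

**Theorem 2.** *On $\mathcal E$, however the pivots are picked, $K\le Q+\sqrt2L/\Delta$, and $d_{ij}\le6\Delta^2$ whenever $i$ and $j$ share a block.*

### 3.3 Consistency of $\widehat w$

**Definition 1.** The two error measures are

$$
\mathrm{MSE}(\widehat w)=\frac1{n^2}\sum_{i,j=1}^n\big(\widehat w(u_i,u_j)-P_{ij}\big)^2,\qquad
\mathrm{MAE}(\widehat w)=\frac1{n^2}\sum_{i,j=1}^n\big|\widehat w(u_i,u_j)-P_{ij}\big|.
$$

The last assertion of the next theorem is the main theorem of Airoldi et al. (2013).

**Theorem 3.** *For all $n\ge3$, $T\ge1$, $1\le S\le n-2$ and $\Delta>0$,*

$$
\big(\mathbb E[\mathrm{MAE}(\widehat w)]\big)^2\le\mathbb E[\mathrm{MSE}(\widehat w)]
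\le 7\Delta^2+\frac{Q+4}{n}+\frac{\sqrt2L}{n\Delta}+3n^2e^{-S\Delta^4/8}. \tag{7}
$$

*In particular, both expected errors tend to $0$ as $n\to\infty$ when $S\in\Theta(n)$ and $\Delta\in\omega\big((\log n/n)^{1/4}\big)\cap o(1)$.*

*Proof.* The first inequality is Cauchy–Schwarz. On $\mathcal E$, Theorem 2 and (6) give $D_{ij}\le7\Delta^2+4/n$ for distinct vertices in a common block. Lemma 1 below and the bound on $K$ then give

$$
\mathrm{MSE}(\widehat w)\le7\Delta^2+\frac4n+\frac{Q+\sqrt2L/\Delta}{n}.
$$

Outside $\mathcal E$ we have $\mathrm{MSE}(\widehat w)\le1$, so (7) follows from Theorem 1.

The conditions on $S$ and $\Delta$ imply $\Delta\to0$, $n\Delta\to\infty$ and $S\Delta^4/\log n\to\infty$. Hence all four terms in (7) vanish. ∎

**Lemma 1.** *Let $\widehat w$ be the average (4) over any partition of the vertices into $K$ blocks. If $\theta\ge0$ and $D_{ij}\le\theta$ for all distinct $i,j$ in a common block, then*

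$$
\mathrm{MSE}(\widehat w)\le\theta+\frac Kn.
$$

Lemma 1 holds for every realization of the data and every partition. The dependence of the blocks on the edges therefore causes no difficulty, and no lower bound on block sizes is needed.

## 4 Concluding remarks

We have derived the consistency of SBA from one concentration estimate, a count of pivots, and one deterministic inequality. The argument gives somewhat more than the original theorem.

Under that theorem's assumptions, (7) bounds the expected MSE by $O(\Delta^2)$ and the expected MAE by $O(\Delta)$, whereas the original argument works at the scale $\sqrt\Delta$ for both. For general $S$, the choice $\Delta=(24\log n/S)^{1/4}$ gives expected MSE $O(\sqrt{\log n/S})$. Thus neighborhoods need only grow faster than $\log n$.

Smoothness is used only to count pivots. If $w$ is piecewise Hölder with exponent $\alpha$, the same count gives $K\le Q+(\sqrt2L/\Delta)^{1/\alpha}$. Under the conditions of Theorem 3 on $S$ and $\Delta$, this is $o(n)$ for $1/4\le\alpha\le1$, so consistency holds for these graphons too.

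## A Proofs for Section 3.1

We use Hoeffding's inequality (Hoeffding, 1963, Theorem 2) in the following form. If $\overline Z$ is the average of $m$ independent variables with values in an interval of length $b$, then for $t>0$ each of the events $\overline Z-\mathbb E\overline Z>t$ and $\overline Z-\mathbb E\overline Z<-t$ has probability at most $e^{-2mt^2/b^2}$.

*Proof of Theorem 1.* Fix $i\ne j$, and condition on $u_i$, $u_j$ and $\mathcal S_{ij}$. For $k\notin\{i,j\}$, the terms

$$
\widehat d_{ij}^{\,k}\in[-1,1]\qquad\text{and}\qquad D_{ij}^k\in[-1,2]
$$

depend only on $u_k$ and the edges between $k$ and $\{i,j\}$. They are therefore independent across $k$.

Given all labels, $X$ and $Y$ are independent with mean $P$, and $N_{ik}$ and $N_{jk}$ are independent with mean $0$. So both terms have conditional mean $f_{ij}(u_k)$. Integrating over $u_k$, both have mean $d_{ij}$. Hoeffding's inequality and $S\le n-2$ now give

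$$
\Pr\Big[|\widehat d_{ij}-d_{ij}|>\frac{\Delta^2}2\Big]\le2e^{-S\Delta^4/8},
$$

$$
\Pr\Big[\frac1{n-2}\sum_{k\ne i,j}D_{ij}^k>d_{ij}+\Delta^2\Big]\le e^{-2(n-2)\Delta^4/9}\le e^{-S\Delta^4/8}.
$$

The remaining terms $D_{ij}^i$ and $D_{ij}^j$ are each at most $2$. Outside the second event we thus have $nD_{ij}\le(n-2)(d_{ij}+\Delta^2)+4$, which implies the second inequality in (6). Remove the conditioning and take a union bound over the fewer than $n^2$ ordered pairs. ∎

## B Proofs for Section 3.2

*Proof of Theorem 2.* Let $p$ and $q$ be pivots, with $p$ picked first. Since $q$ did not join the block of $p$, we have $\widehat d_{pq}>\Delta^2$, and so $d_{pq}>\Delta^2/2$ on $\mathcal E$. If $u_p$ and $u_q$ lie in the same interval $I_a$, the Lipschitz condition gives $d_{pq}\le L^2(u_p-u_q)^2$, so $|u_p-u_q|>\Delta/(\sqrt2L)$. Hence $I_a$ contains the labels of at most $1+\sqrt2L|I_a|/\Delta$ pivots. Summing over $a$ gives the bound on $K$.

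If $i$ lies in the block of the pivot $p$, then $i=p$ or $\widehat d_{pi}\le\Delta^2$. In either case $d_{pi}\le3\Delta^2/2$ on $\mathcal E$. For $i$ and $j$ in this block, applying $(s+t)^2\le2s^2+2t^2$ in (2) gives $d_{ij}\le2d_{pi}+2d_{pj}\le6\Delta^2$. ∎

## C Proofs for Section 3.3

*Proof of Lemma 1.* Set $\Pi_{ij}=1/|B(i)|$ if $j\in B(i)$, and $\Pi_{ij}=0$ otherwise. The matrix $\Pi$ is an orthogonal projection with nonnegative entries, row sums $1$ and trace $K$. The estimates (4) are the entries of $\Pi A\Pi$, and

$$
\Pi A\Pi-P=\Pi N\Pi-(I-\Pi)P-\Pi P(I-\Pi).
$$

Since $\Pi(I-\Pi)=0$, the three terms on the right are mutually orthogonal in the Frobenius inner product. Multiplication by $\Pi$ does not increase the Frobenius norm $\|\cdot\|$, so

$$
n^2\,\mathrm{MSE}(\widehat w)\le\|\Pi N\|^2+\|(I-\Pi)P\|^2+\|(I-\Pi)P^{\top}\|^2. \tag{8}
$$

For any matrix $M$ with rows $M_1,\dots,M_n$,

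$$
\|\Pi M\|^2=\operatorname{tr}(\Pi MM^\top)=\sum_{i,j}\Pi_{ij}\langle M_i,M_j\rangle.
$$

Because the rows and columns of $\Pi$ sum to $1$, it follows that

$$
\|(I-\Pi)M\|^2=\|M\|^2-\|\Pi M\|^2=\frac12\sum_{i,j}\Pi_{ij}\|M_i-M_j\|^2.
$$

Apply the first identity to $N$, and the second to $P$ and $P^\top$. By (5), the right side of (8) equals $n\sum_{i,j}\Pi_{ij}D_{ij}$. Finally, $D_{ii}=\frac1n\sum_kN_{ik}^2\le1$, so

$$
\mathrm{MSE}(\widehat w)\le\frac1n\sum_{i,j}\Pi_{ij}D_{ij}
\le\frac{\theta}{n}\sum_{i\ne j}\Pi_{ij}+\frac{\operatorname{tr}\Pi}{n}
\le\theta+\frac Kn. \qquad ∎
$$
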